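# Shifts and deletion of points together square the rate of multiplicative algorithms for nondegenerate *D*-optimal designs on continuous regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative algorithms with a shifted variance function are studied on a continuous design space. The *D*-optimal design is assumed to be unique and nondegenerate, with a smooth model and a positive Lipschitz initial density near its support. It is shown that no convergent choice of shifts alone reduces the error in the log-determinant after $r$ steps below the order $1/r$, and the best constant is determined. If points may also be deleted by the rule of Harman and Pronzato, the best order becomes exactly $1/r^2$. The lower bound covers all convergent algorithms of this type, and its constant cannot be improved for any number $m\ge2$ of parameters. When the optimal design has $m$ support points, an explicit monotonic algorithm comes within a factor of 8 of this bound.

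## 1. Introduction

Let observations follow the linear regression model

$$Y=\theta^{\mathrm T}f(x)+\text{error},\qquad x\in\mathcal X. \tag{1}$$

Here $\theta\in\mathbb R^m$ with $m\ge2$, the set $\mathcal X\subset\mathbb R^k$ is compact, and the components of $f$ are continuous and linearly independent. The errors are centred and uncorrelated with a common variance. A design $\xi$ is a probability measure on $\mathcal X$, with information matrix and variance function

$$M(\xi)=\int ff^{\mathrm T}\,\mathrm d\xi,\qquad d(x,\xi)=f^{\mathrm T}(x)M^{-1}(\xi)f(x).$$

A *D*-optimal design $\xi^*$ maximizes $\det M(\xi)$. It is characterized by $\max_x d(x,\xi^*)=m$ [see Kiefer and Wolfowitz (1960)].

Dette, Pepelyshev and Zhigljavsky (2008) proposed computing $\xi^*$ by the recursion

$$\mathrm d\xi^{(r+1)}(x)=\frac{d(x,\xi^{(r)})-\beta_r}{m-\beta_r}\,\mathrm d\xi^{(r)}(x),\qquad \beta_r\le\beta^{(r)}=\min_x d(x,\xi^{(r)}). \tag{2}$$

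We call $\beta_r$ the shift. The shifts 0 and 1 go back to Titterington (1976, 1978). Dette et al. proved monotonicity for $\beta_r\le\beta^{(r)}/2$ and pointed out that (2) applies to continuous design spaces. They also suggested combining (2) with the rule of Harman and Pronzato (2007) for deleting points that cannot support $\xi^*$.

Earlier work indicates that each device has a limited effect on the number of steps. For a finite design space on which all optimal weights are positive, Yu (2010a) showed that a fixed shift $\beta$ multiplies the local speed by $m/(m-\beta)$. This factor is at most 2 under the monotonicity condition above [see Yu (2010b)]. In the experiments of Harman and Pronzato (2007), deletion made the steps much cheaper but hardly changed their number.

For $\beta_r=0$, bounds of order $1/r$ are known on finite spaces, with constants that grow with the number of points [see Cohen et al. (2019) and Chu and Li (2026)]. The continuous version was considered by Duan et al. (2019). For related multiplicative updates of measures, Chizat (2022) obtained the order $(\log r)/r$, and the order $(\log r)/r^2$ for an accelerated scheme with auxiliary sequences.

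The present paper determines how much can be gained from arbitrary shifts and deletions, under the nondegeneracy conditions (A) and (B) below. The error is measured by

$$G_r=\log\det M(\xi^*)-\log\det M(\xi^{(r)}).$$

In Section 2 we show that in a convergent algorithm $G_r$ is at least of order $1/r$ if the shifts stay away from $m$, and at least of order $1/r^2$ in every case. In Section 3 the order $1/r^2$ is attained by using the deletion threshold itself as a shift. Section 4 gives the best constant for (2) without deletion, and Section 5 treats polynomial regression. All results are asymptotic in $r$ for a fixed model, with integrals evaluated exactly.

Two ideas are borrowed from elsewhere. Interleaving long steps with short stabilizing ones is familiar from gradient methods [see Young (1953) or Altschuler and Parrilo (2025)]. Trying an overrelaxed step and discarding it on failure was used for EM-type algorithms by Salakhutdinov and Roweis (2003), and our test for failure is that of Armijo (1966).

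## 2. A lower bound for multiplicative algorithms with deletion of points

Put $V(x)=m-d(x,\xi^*)\ge0$. The following conditions are assumed throughout.

**(A)** The function $V$ has finitely many zeros $x_1,\dots,x_q$. Their weights $w_1,\dots,w_q$ under $\xi^*$ are positive, and the matrices $f(x_j)f^{\mathrm T}(x_j)$ are linearly independent.

**(B)** A neighbourhood of each $x_j$ in $\mathcal X$ is parametrized by the points $(y,z)$ near the origin of $\mathbb R^{k-l_j}\times[0,\infty)^{l_j}$, with $x_j$ at the origin. In these coordinates $f$ is of class $C^3$, the design $\xi^{(0)}$ has a positive Lipschitz density, and

$$V=Q+O(Q^{3/2}),\qquad Q=\tfrac12|y|^2+z_1+\dots+z_{l_j}.$$

Up to a linear change of coordinates, the last requirement says that $V$ has a positive definite Hessian in $y$ and positive derivatives in $z$. Define

$$\lambda_j=\frac{k+l_j}{2},\qquad \lambda=\sum_jw_j\lambda_j,\qquad \Lambda=\max_j\lambda_j,\qquad \delta=\min_x d(x,\xi^*)<m.$$

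On an interval, $\lambda_j=1/2$ at an interior point and $\lambda_j=1$ at an end point.

Write $d_r=d(\cdot,\xi^{(r)})$ and $\varepsilon_r=\max_x d_r(x)-m$. Harman and Pronzato (2007) proved that a point with $d_r(x)<b(\varepsilon_r)$ cannot support $\xi^*$, where

$$b(\varepsilon)=m\Big[1+\frac\varepsilon2-\frac12\sqrt{\varepsilon(4+\varepsilon-4/m)}\Big].$$

They also proved that no larger threshold depending only on $m$ and $\varepsilon$ has this property. Note that $0<b(\varepsilon)<m$ for $\varepsilon>0$, and that

$$m-b(\varepsilon)\sim\sqrt{m(m-1)\varepsilon}\qquad(\varepsilon\to0). \tag{3}$$

With $\mathcal X_0=\mathcal X$, we consider the recursion

$$\mathrm d\xi^{(r+1)}\propto(d_r-\beta_r)\,1_{\mathcal X_{r+1}}\,\mathrm d\xi^{(r)}, \tag{4}$$

subject to two requirements:

- The Borel set $\mathcal X_{r+1}\subset\mathcal X_r$ contains every $x\in\mathcal X_r$ with $d_r(x)\ge b(\varepsilon_r)$.
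- The shift satisfies $\beta_r<m$, and $\beta_r\le d_r$ on $\mathcal X_{r+1}$ with strict inequality at $x_1,\dots,x_q$.

Such a sequence is called a *run*, and it is *convergent* if $G_r\to0$. Monotonicity is not required, and the shifts and deletions may be chosen with full knowledge of $\xi^*$.

**Theorem 1.** *Under (A) and (B), every convergent run satisfies*

$$\liminf_{r\to\infty}r^2G_r\ge4m(m-1)\lambda^2. \tag{5}$$

*If in addition $\limsup_r\beta_r\le\beta<m$, then*

$$\liminf_{r\to\infty}rG_r\ge\lambda(m-\beta). \tag{6}$$

The proof needs some notation and three lemmas. Positive constants $c,C$ may depend on the model and the run, but not on $r$. The index $r$ is often dropped.

After a linear transformation of $f$ we have $M(\xi^*)=I$. Symmetric matrices carry the trace inner product. Put $F=ff^{\mathrm T}$, $F_j=F(x_j)$, and

$$E=M^{-1}-I,\qquad e_j=d(x_j)-m=\langle E,F_j\rangle,\qquad v=\int V\,\mathrm d\xi,$$

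$$W=\int(d-m)F\,\mathrm d\xi,\qquad \sigma^2=\int(d-m)^2\,\mathrm d\xi=\operatorname{tr}(M^{-1}W).$$

Fix disjoint neighbourhoods $U_j=\{Q\le c_0\}$ of the points $x_j$ on which $Q/2\le V\le2Q$. Outside their union $V\ge c$. On $U_j$ we have $F=F_j+D_jy+O(Q)$ for a linear map $D_j$, whose adjoint is denoted by $D_j^*$. We shall repeatedly use the identity

$$d-m=e_j-V+\langle E,F-F_j\rangle. \tag{7}$$

Here $|F-F_j|\le C\sqrt V$, both on $U_j$ and outside $\bigcup_iU_i$.

Let $p_r$ be the density of $\xi^{(r)}$ with respect to $\xi^{(0)}$ given by (4). On $\mathcal X_r$,

$$\frac{p_r(x)}{p_r(x_j)}=\prod_{s<r}R_{s,j}(x),\qquad R_{s,j}=\frac{d_s-\beta_s}{d_s(x_j)-\beta_s}.$$

With $h_{s,j}=1/(d_s(x_j)-\beta_s)$ and $a_{s,j}=h_{s,j}D_j^*E_s$, formula (7) gives on $U_j$

$$R_{s,j}=1+a_{s,j}^{\mathrm T}y-h_{s,j}Q\,\big[1+O(|E_s|+\sqrt Q)\big]. \tag{8}$$

Finally, set $t_s=\max_j(h_{s,j}+|a_{s,j}|^2)$ and $T_r=1+\sum_{s<r}t_s$.

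**Lemma 1.** *For every design with sufficiently small error $G$:*

(a) *$v\le G\le\operatorname{tr}E=\sum_jw_je_j\le\varepsilon$, $\ \operatorname{tr}E\le CG$, and $c|E|^2\le G-v\le C|E|^2$. The first chain holds for every nonsingular design.*

(b) *$\max_je_j\le\varepsilon\le\max_je_j+C|E|^2$, and $|d-m+V|\le C(\varepsilon+\sqrt{\varepsilon V})$ on $\mathcal X$.*

(c) *$|\xi(U_j)-w_j|\le C\big(|E|+\sum_i|\int_{U_i}y\,\mathrm d\xi|+G\big)\le C\sqrt G$.*

(d) *$|e|\le C(|W|+G)$ and $|W|\le C\sigma$.*

**Lemma 2.** *In every run, $d_r(x_j)>b(\varepsilon_r)$, and $p_r$ is positive and Lipschitz near each $x_j$. In a convergent run there are positive numbers $\eta_r\sim\sqrt{m(m-1)\varepsilon_r}$ such that $d_r>b(\varepsilon_r)$ on $\{V\le\eta_r\}$.*

**Lemma 3.** *In a convergent run, $T_r\to\infty$, $p_r(x_j)\le CT_r^k$ and $\mathcal X_{r+1}\supset\{V\le cT_r^{-1/2}\}$. Moreover,*

$$\liminf_{r\to\infty} T_rG_r\ge\lambda,\qquad t_r\le(1+o(1))\sqrt{\frac{T_r}{m(m-1)\lambda}}. \tag{9}$$

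**Proof of Lemma 1.** Let $\mu_i$ be the eigenvalues of $M$. Since $v=m-\operatorname{tr}M$,

$$G-v=\sum_i(\mu_i-1-\log\mu_i),\qquad \operatorname{tr}E-G=\sum_i(\mu_i^{-1}-1+\log\mu_i).$$

Together with $I=\sum_jw_jF_j$, this gives (a).

From $e_j\le\varepsilon$ and $\sum_jw_je_j\ge0$ we get $|e|\le C\varepsilon$. Now (b) follows from (7), because $|E|^2\le C\varepsilon$ and $-V+C|E|\sqrt V\le C'|E|^2$.

Parts (c) and (d) follow from the linear independence of the $F_j$, the Cauchy–Schwarz inequality and the expansions

$$M-I=\sum_j(\xi(U_j)-w_j)F_j+\sum_jD_j\int_{U_j}y\,\mathrm d\xi+O(v),\qquad W=\sum_j\xi(U_j)e_jF_j+O(G).\quad\blacksquare$$

**Proof of Lemma 2.** The first assertion is a strict form of the Harman–Pronzato bound, and we follow their argument. Suppose that $p_r$ is positive and Lipschitz near every $x_j$. Then $M$ is nonsingular and $v>0$.

Let $a$ be the smallest eigenvalue of $M^{-1}$. The other eigenvalues have sum at most $m+\varepsilon-a$, and their reciprocals have sum $m-v-1/a$. Hence

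$$(m-1)^2<(m+\varepsilon-a)(m-1/a).$$

Solving for $a$ gives $ma>b(\varepsilon)$. Thus $d_r(x_j)\ge a|f(x_j)|^2=ma>b(\varepsilon)$. A neighbourhood of $x_j$ therefore survives the step, and the first assertion follows by induction.

For large $r$ the second assertion follows from (3) and Lemma 1(b). For the remaining $r$ it follows from the first assertion by continuity. ■

**Proof of Lemma 3.** Put $\bar\eta_r=\min_{s\le r}\eta_s$. Then $\mathcal X_{r+1}\supset\{V\le\bar\eta_r\}$ and $\bar\eta_r\ge c\min_{s\le r}\sqrt{G_s}$. The dilation $(y,z)\mapsto(\sqrt\rho\,y,\rho z)$ multiplies $Q$ by $\rho$ and volume by $\rho^{\lambda_j}$.

*Step 1: a rough bound.* Let $u=\vartheta\min(1/T_r,\bar\eta_{r-1})$, where $\vartheta$ is a small constant. The set $\{Q\le u\}$ lies in $U_j\cap\mathcal X_r$. On this set (8) gives $\log R_{s,j}=a_{s,j}^{\mathrm T}y+O(t_sQ)$ for all $s<r$. So the Lebesgue density of $\xi^{(r)}$ is there within constant factors of $p_r(x_j)\exp(g^{\mathrm T}y)$, where $g=\sum_{s<r}a_{s,j}$.

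By symmetry in $y$, the function

$$J(u)=\int_{Q\le u}\exp(g^{\mathrm T}y)\,\mathrm dy\,\mathrm dz=\int_{Q\le u}\cosh(g^{\mathrm T}y)\,\mathrm dy\,\mathrm dz$$

satisfies $J(u)\ge cu^{\lambda_j}$ and $J(\rho u)\le\rho^{\lambda_j}J(u)$ for $\rho\le1$. For a small constant $\rho$, at most half of the mass of each $U_j$ therefore lies in $\{Q\le\rho u\}$. Consequently

$$G_r\ge v_r\ge c_1\min\Big(1/T_r,\ \min_{s<r}\sqrt{G_s}\Big).$$

Induction gives $G_r\ge c_2/T_r$ with $c_2=\min(G_0,c_1,c_1^2)$. Hence $T_r\to\infty$, $\bar\eta_r\ge cT_r^{-1/2}$ and $u\ge c/T_r$. The bound on $p_r(x_j)$ follows from $1\ge c\,p_r(x_j)J(u)$.

*Step 2: positivity limits the step.* For large $r$, the factor $R_{r,j}$ is nonnegative on $\{Q\le u\}$, where now $u=(1-o(1))\bar\eta_r$. Evaluate (8) at $y=-\sqrt{2u}\,a_{r,j}/|a_{r,j}|$, $z=0$, or at any point with $Q=u$ if $a_{r,j}=0$. With $\alpha=|a_{r,j}|\sqrt{2u}$ we obtain

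$$\alpha+(1-o(1))h_{r,j}u\le1.$$

Since $|a_{r,j}|^2u=\alpha^2/2\le\alpha$, it follows that

$$t_r\le(1+o(1))/\bar\eta_r\le C\sqrt{T_r}. \tag{10}$$

*Step 3: the sharp bound.* Fix $L>0$. For large $r$ the set $\{T_rQ\le L\}$ lies in $\mathcal X_r$, and by (10) we have $\max_{s<r}t_sQ\to0$ on it. Expand the logarithm of (8) to second order and use $\sum_{s<r}t_s|E_s|=o(T_r)$. Uniformly on this set,

$$\log\frac{p_r(x)}{p_r(x_j)}=g^{\mathrm T}y-T_rQ+\Psi+o(1),\qquad \Psi=T_rQ-\sum_{s<r}\Big[h_{s,j}Q+\tfrac12(a_{s,j}^{\mathrm T}y)^2\Big].$$

The function $\Psi$ is nonnegative, and a dilation multiplies it by $\rho$. Conditionally on this set, $T_rQ$ thus has a density proportional to

$$(1+o(1))\,u^{\lambda_j-1}\mathrm e^{-u}\psi_r(u),\qquad 0\le u\le L,$$

where $\psi_r(u)$ is the average of $\cosh(g^{\mathrm T}y)\mathrm e^{\Psi}$ over $\{T_rQ=u\}$.

The function $\psi_r$ is nondecreasing, and reweighting by a nondecreasing function cannot decrease a mean. The conditional mean is therefore at least $\lambda_j(L)-o(1)$, where $\lambda_j(L)<L$ is the mean of the gamma law with shape $\lambda_j$ conditioned on $[0,L]$.

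On $U_j$ we have $T_rV\ge(1-o(1))\min(T_rQ,L)$. By Lemma 1(c), $\liminf T_rv_r\ge\sum_jw_j\lambda_j(L)$. Letting $L\to\infty$ proves the first part of (9).

Since $\varepsilon_s\ge G_s$, we now have $\bar\eta_r\ge(1-o(1))\sqrt{m(m-1)\lambda/T_r}$. The second part of (9) follows from (10). ■

**Proof of Theorem 1.** By (9),

$$\sqrt{T_{r+1}}-\sqrt{T_r}\le\frac{t_r}{2\sqrt{T_r}}\le\frac{1+o(1)}{2\sqrt{m(m-1)\lambda}}.$$

Hence $T_r\le(1+o(1))r^2/(4m(m-1)\lambda)$, and the first part of (9) gives (5).

If $\limsup\beta_r\le\beta<m$, then $E_r\to0$ implies $t_r\le(1+o(1))/(m-\beta)$. This gives (6) in the same way. ■

**Remark 1** (*One Device at a Time*). Without deletion, $\beta_r\le\beta^{(r)}\to\delta$, so (6) holds with $\beta=\delta$. With deletion and the rule $\beta_r=\gamma\inf_{\mathcal X_{r+1}}d_r$ for a fixed $0\le\gamma<1$, it holds with $\beta=\gamma m$. In particular, deletion does not improve the order $1/r$ for the choice $\gamma=1/2$ recommended by Dette et al. (2008).

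**Remark 2** (*Computing the Maximum*). The maximum in $\varepsilon_r$ may be replaced by the supremum over $\mathcal X_r$. All proofs in this paper use only that $\max_je_j\le\varepsilon\le\max_{\mathcal X}d-m$.

## 3. Monotonic algorithms attaining the optimal order

To *try* a shift $\beta$ at step $r$ means to form the design $\xi'\propto(d_r-\beta)_+\,\xi^{(r)}$ and to accept it as $\xi^{(r+1)}$ if

$$\beta\le b(\varepsilon_r),\qquad \varepsilon_r\le r^{-1/3},\qquad \log\frac{\det M(\xi')}{\det M(\xi^{(r)})}\ge\frac{\sigma_r^2}{4(m-\beta)}. \tag{11}$$

A rejected trial changes neither the design nor $r$. By Lemma 2, an accepted trial is a step of the form (4), with $\mathcal X_{r+1}=\mathcal X_r\cap\{d_r\ge\beta\}$. A *plain step* has $\beta_r=0$ and no deletion.

**Algorithm I.** Repeat the following cycle: make a plain step, then try the shift $b(\varepsilon_r)$.

This algorithm uses no information about $\xi^*$. To describe a refinement, define

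$$\mathcal KZ=\sum_jw_j\langle F_j,Z\rangle F_j$$

on symmetric matrices. This operator is self-adjoint and nonnegative, and its range $S$ is the span of the $F_j$. Let $\kappa_1>\dots>\kappa_n$ be its distinct positive eigenvalues.

We have $\kappa_1=m$, because $\mathcal KI=mI$ and $\langle F_j,Z\rangle^2\le m\langle F_j,Z^2\rangle$. If $q=m$, the vectors $\sqrt{w_j}f(x_j)$ are orthonormal and $w_j=1/m$, so that $n=1$.

**Algorithm II.** Repeat the following cycle: make a plain step, try the shifts $m-\kappa_2,\dots,m-\kappa_n$ in turn, then try $b(\varepsilon_r)$.

For $q=m$ the two algorithms coincide. For $n>1$ the numbers $\kappa_i$ depend on $\xi^*$, and Algorithm II serves to show that suitable shifts exist.

**Theorem 2.** *Under (A) and (B), both algorithms give convergent runs with nondecreasing determinants.*

(i) *For Algorithm I, $G_r=O(r^{-2}\log^2r)$.*

(ii) *For Algorithm II, only finitely many trials are rejected, and*

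$$r^2G_r\to4(n+1)^2m(m-1)\lambda\Lambda,\qquad r^2\varepsilon_r\to4(n+1)^2m(m-1)\Lambda^2.$$

*In particular, if $q=m$, then Algorithm I satisfies $r^2G_r\to16m(m-1)\lambda\Lambda$. This is at most 8 times the bound (5).*

Again we need three lemmas. Put

$$h_r=\frac1{m-\beta_r},\qquad \tau_r=\sum_{s<r}h_s,$$

and let $P$ be the orthogonal projection onto $S^\perp$.

**Lemma 4.** *A plain step satisfies $G_r-G_{r+1}\ge\sigma_r^2/(2\max_xd_r)$. A run in which all but finitely many steps are plain is convergent.*

**Lemma 5.** *Suppose that a convergent run satisfies, for all large $r$,*

$$c\le h_r\le CG_r^{-1/2},\qquad G_r-G_{r+1}\ge c\,h_r\sigma_r^2. \tag{12}$$

*Then the following statements hold.*

(a) *$h_r=O(\sqrt{\tau_r})$, $\ \tau_rG_r\to\lambda$, and $|E_r|+\sigma_r=o(\tau_r^{-1/2})$.*

(b) *Under $\xi^{(r)}$ conditioned on $U_j$, the vector $(\sqrt{\tau_r}\,y,\tau_rz)$ converges, with all moments, to a vector of independent standard normal and standard exponential variables. Also, $\xi^{(r)}\{V>\tau_r^{-3/4}\}=O(\tau_r^{-N})$ for every $N$.*

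**Lemma 6.** *Under the assumptions of Lemma 5, the following statements hold as $r\to\infty$.*

(a) *$c/\tau\le\sigma\le C(|W|+1/\tau)$ and $|PW|=o(\tau^{-1/2}\sigma)$. Along any subsequence on which $W=o(1/\tau)$, we have $\tau\varepsilon\to\Lambda$.*

(b) *Let $0\le\beta\le b(\varepsilon_r)$, $h=1/(m-\beta)$ and $\xi'\propto(d_r-\beta)_+\xi^{(r)}$. Then*

$$\log\frac{\det M(\xi')}{\det M(\xi^{(r)})}=(1+o(1))h\sigma^2-\big(\tfrac12+o(1)\big)h^2|W|^2. \tag{13}$$

*If $\xi^{(r+1)}=\xi'$, then also*

$$W_{r+1}=W_r-h\mathcal KW_r+o(h\tau_r^{-1/2}\sigma_r). \tag{14}$$

**Proof of Lemma 4.** These are standard arguments [cf. Pázman (1986), Yu (2010b) and Cohen et al. (2019)]. Let $(\zeta_1,\dots,\zeta_m)$ have the law proportional to $\det^2(f(\zeta_1),\dots,f(\zeta_m))\,\mathrm d\xi^{\otimes m}$. By the Binet–Cauchy formula, each $\zeta_i$ has the law $(d/m)\,\mathrm d\xi$, and $\det M_{r+1}/\det M_r$ is the expectation of $\prod_i(d(\zeta_i)/m)$. Jensen's inequality gives

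$$G_r-G_{r+1}\ge\int\Big(d\log\frac dm-d+m\Big)\mathrm d\xi\ge\frac{\sigma^2}{2\max d}.$$

Next, $|f(x_j)|^2=m$ and the concavity of the logarithm give $\log(d(x_j)/m)\ge\langle\log M^{-1},F_j\rangle/m$. So a plain step increases $\sum_jw_j\log p_r(x_j)$ by at least $G_r/m$.

Suppose that all late steps are plain. Then $\det M_s\ge c$ and $\operatorname{tr}M_s\le m$, so the functions $\log d_s$ are uniformly Lipschitz near $x_j$. Hence $p_r\ge c\,p_r(x_j)$ within distance $1/r$ of $x_j$, which gives $p_r(x_j)\le Cr^k$. Thus $\sum_{s<r}G_s=O(\log r)$, and $G_r\to0$ by monotonicity. ■

**Proof of Lemma 5.** We write $\tilde O(u)$ for $O(u\log^C\tau_r)$. Sums over $s$ run over $s<r$.

*Step 1: integrated estimates.* By (12), for large $s$,

$$h_s^2\sigma_s^2\le C\big(\sqrt{G_s}-\sqrt{G_{s+1}}\big),\qquad h_s^3\sigma_s^2\le C\log(G_s/G_{s+1}). \tag{15}$$

Thus $\sum h_s^2\sigma_s^2$ is bounded, and $h_s|e_s|\to0$ by Lemma 1(d). It follows that $h_{s,j}=h_s+O(h_s^2|e_s|)$ and $T_r\le C\tau_r$. Lemma 3 now yields

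$$G_r\ge c/\tau_r,\qquad h_r\le C\sqrt{\tau_r},\qquad p_r(x_j)\le C\tau_r^k,\qquad \mathcal X_r\supset\{V\le c\tau_r^{-1/2}\}.$$

In particular, $\tau_{r+1}\sim\tau_r$.

We have $p_{s+1}(x_j)/p_s(x_j)=(1+h_se_{s,j})/Z_s$, with a normalizing constant $Z_s$. The inequality $(1+u)_+\le(1+u/2)^2$ shows that $Z_s\le1+h_s^2\sigma_s^2/4$. By Lemma 1(a) and (d), for large $s$,

$$\sum_jw_j\log\frac{p_{s+1}(x_j)}{p_s(x_j)}\ge\tfrac12h_sG_s-Ch_s^2\sigma_s^2.$$

Summing this inequality, and then using (15) and Lemma 1(d), we obtain

$$\sum h_sG_s=O(\log\tau),\qquad \sum h_s^3|e_s|^2=O(\log\tau). \tag{16}$$

Put $A_r=\sum h_sE_s$. From (16), $|E_s|^2\le CG_s$ and the Cauchy–Schwarz inequality,

$$A_r=\tilde O(\sqrt\tau),\qquad \sum h_{s,j}=\tau+\tilde O(\sqrt\tau),\qquad \sum h_{s,j}E_s=A_r+\tilde O(1).$$

Moreover, $\sum h_s^2|E_s|^2=\tilde O(\sqrt\tau)$ and $\sum h_s^2=O(\tau^{3/2})$.

*Step 2: the shape of the density.* By (7),

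$$\sum(R_{s,j}-1)=-\big(\tau+\tilde O(\sqrt\tau)\big)V+\big\langle A_r+\tilde O(1),F-F_j\big\rangle. \tag{17}$$

Take a sufficiently large constant $C_1\ge2$. Since $\log R\le R-1$, formula (17) gives $p_r\le C\tau^k\mathrm e^{-\tau V/4}$ wherever $\tau V\ge\log^{C_1}\tau$. This set has mass $O(\tau^{-N})$ for every $N$.

The set $\{\tau Q\le2\log^{C_1}\tau\}\subset U_j$ lies in $\mathcal X_r$ for large $r$. On it,

$$\sum(R_{s,j}-1)^2\le CQ\sum h_s^2|E_s|^2+CQ^2\sum h_s^2=\tilde O(\tau^{-1/2}).$$

By (17), the Lebesgue density of $\xi^{(r)}$ on this set is a fixed positive multiple of

$$p_r(x_j)\exp\big(g_j^{\mathrm T}y-\tau Q+\tilde O(\tau^{-1/2})\big),\qquad g_j=D_j^*A_r. \tag{18}$$

For large $C_1$, the same set carries all but $O(\tau^{-N})$ of the law with density proportional to $\exp(g_j^{\mathrm T}y-\tau Q)$. Therefore the conditional mean of $y$ on $U_j$ is

$$\bar y_j=g_j/\tau+\tilde O(1/\tau).$$

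Integrating (18) and using $\xi^{(r)}(U_j)\to w_j$ also shows that $\log p_r(x_j)=\tilde O(1)$.

*Step 3: the linear term in (18) is negligible.* We show that $A_r=\tilde O(1)$. By (16),

$$\langle A_r,F_j-F_i\rangle=\log\frac{p_r(x_j)}{p_r(x_i)}+\tilde O(1)=\tilde O(1),\qquad \sum_jw_j\langle A_r,F_j\rangle=\sum h_s\operatorname{tr}E_s=\tilde O(1).$$

So the component of $A_r$ in $S$ is $\tilde O(1)$.

Let $B_r=PA_r$ be the other component. Since $PI=0$ and $E=I-M+O(G)$,

$$PE_r=-\sum_j\xi^{(r)}(U_j)PD_j\bar y_j+O(G_r)=-\tau^{-1}\mathcal H_rB_r+O(G_r)+\tilde O(1/\tau), \tag{19}$$

where $\mathcal H_r=\sum_j\xi^{(r)}(U_j)PD_jD_j^*P$. These operators are self-adjoint, nonnegative and uniformly bounded. As $h_r/\tau_r\to0$, the map $B\mapsto B-(h_r/\tau_r)\mathcal H_rB$ has norm at most 1 for large $r$.

Now $B_{r+1}=B_r+h_rPE_r$ gives

$$|B_{r+1}|\le|B_r|+Ch_rG_r+\tilde O(h_r/\tau_r).$$

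Summation yields $B_r=\tilde O(1)$. Hence $g_j=\tilde O(1)$, and (b) follows from Step 2.

*Step 4: the error.* Part (b) gives $\tau v\to\lambda$. By (19) and Lemma 1(d),

$$|E|\le C|e|+|PE|\le C(\sigma+G)+\tilde O(1/\tau).$$

Insert this in $G\le v+C|E|^2$ and use (12). For some constant $C_2\ge1$ we obtain $G_r\le(\lambda+o(1))/\tau_r+C_2(G_r-G_{r+1})$, that is,

$$G_{r+1}\le\Big(1-\frac1{C_2}\Big)G_r+\frac{\lambda+o(1)}{C_2\tau_r}.$$

Since $\tau_{r+1}\sim\tau_r$, this implies $\limsup\tau G\le\lambda$. As $G\ge v$, we conclude that $\tau G\to\lambda$.

Finally, $|E|^2\le C(G-v)$ and $\sigma_r^2\le C(G_r-G_{r+1})$, so both are $o(1/\tau)$. ■

**Proof of Lemma 6.** (a) Condition on $U_j$. By (7) and Lemma 5, in mean square,

$$\tau(d-m-e_j)=-\tau Q+o(1),\qquad \sqrt\tau\,(F-F_j)=D_j\sqrt\tau\,y+o(1).$$

The limit law of $\tau Q$ is gamma with shape $\lambda_j$. So $d-m$ has conditional mean $u_j=e_j-(\lambda_j+o(1))/\tau$ and conditional variance $(\lambda_j+o(1))/\tau^2$. Together with Lemma 1(d), this gives both bounds for $\sigma$.

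In the limit law, $y$ is centred and uncorrelated with $Q$. Hence $F$ has conditional mean $F_j+o(\tau^{-1/2})$, and its conditional covariance with $d$ is $o(\tau^{-3/2})$. Since $|u_j|\le C\sigma$ and $\sigma\ge c/\tau$,

$$W=\sum_j\xi(U_j)u_jF_j+o(\tau^{-1/2}\sigma).$$

This proves the bound for $PW$. If $W=o(1/\tau)$, it also gives $\tau e_j\to\lambda_j$, and then $\tau\varepsilon\to\Lambda$ by Lemma 1(b).

(b) By (3) and $\varepsilon\ge G$ we have $h=O(\sqrt\tau)$, so $h|W|\to0$. By Lemma 2, the set $\{d<\beta\}$ lies in $\{V>c\tau^{-1/2}\}$. Lemma 5(b) then shows that $\xi'$ differs from $(1+h(d-m))\xi$ by $O(\tau^{-N})$ in total variation. Thus $M(\xi')=M+hW+O(\tau^{-N})$, and (13) is the Taylor expansion of $\log\det$.

If $\xi^{(r+1)}=\xi'$, then

$$W_{r+1}=\int(d_r-m)F\,\mathrm d\xi'+\int\langle E_{r+1}-E_r,F\rangle F\,\mathrm d\xi'.$$

The first integral equals $W_r+O(h\sigma^2)$. By Lemmas 1(c) and 5, the operator $Z\mapsto\int\langle Z,F\rangle F\,\mathrm d\xi'$ equals $\mathcal K+o(\tau^{-1/2})$. Also,

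$$E_{r+1}-E_r=-M_{r+1}^{-1}(M_{r+1}-M_r)M_r^{-1}=-hW_r+o(h\tau^{-1/2}\sigma).$$

Since $\sigma=o(\tau^{-1/2})$, formula (14) follows. ■

**Proof of Theorem 2.** Monotonicity follows from (11) and Lemma 4. If infinitely many trials are accepted, then $G_r\le\varepsilon_r\le r^{-1/3}$ infinitely often, so the run converges. Otherwise it converges by Lemma 4.

All shifts lie in $[0,b(\varepsilon_r)]$. Hence (12) holds, by (3), (11) and Lemma 4, and Lemmas 5 and 6 apply. In particular $\varepsilon_r\le C|E_r|=o(r^{-1/2})$, so the first two conditions in (11) eventually hold for every trial. By (14) and Lemma 6(a), a step with bounded $h$ increases $\sigma$ by at most a constant factor.

*Part (ii).* Consider a late cycle beginning at step $r$. Suppose that its steps with $h=1/\kappa_1,\dots,1/\kappa_{i-1}$ have been made. By (14), the components of the current $W$ in the corresponding eigenspaces of $\mathcal K$ are $o(\tau^{-1/2}\sigma_r)$. They are therefore $o(1/\tau)$, and hence $o(\sigma)$.

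Let $Z$ be the projection of $W$ onto the remaining eigenspaces, including the kernel. Then

$$|Z|^2=\int(d-m)\langle F,Z\rangle\,\mathrm d\xi\le\sigma\,(\kappa_i+o(1))^{1/2}|Z|.$$

Thus $|W|^2\le(\kappa_i+o(1))\sigma^2$, and by (13) the trial with $h=1/\kappa_i$ is accepted. So the first $n$ steps of every late cycle are made. Using Lemma 6(a) for the kernel, we find after these steps

$$|W_{r+n}|=o(\tau^{-1/2}\sigma_r). \tag{20}$$

The last trial of the cycle has $h=O(\sqrt\tau)$. Whether or not it is accepted, (14) and (20) give $|W_{r'}|=o(\sigma_r)$ at the beginning $r'$ of the next cycle. Hence $\sigma_{r'}\le o(\sigma_r)+C/\tau$, and $\tau\sigma$ is bounded.

It follows that $W=o(1/\tau)$ along the whole run, so $\tau\varepsilon\to\Lambda$. It also follows from (20) that $h|W_{r+n}|^2=o(\tau^{-5/2})=o(\sigma_{r+n}^2)$. By (13), the last trial is accepted in every late cycle.

By (3), this step has $h\sim\sqrt{\tau/(m(m-1)\Lambda)}$. A cycle of $n+1$ steps therefore increases $\sqrt\tau$ by $(1+o(1))/(2\sqrt{m(m-1)\Lambda})$, and

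$$\tau_r\sim\frac{r^2}{4(n+1)^2m(m-1)\Lambda}.$$

Both limits follow from $\tau G\to\lambda$ and $\tau\varepsilon\to\Lambda$. For $n=1$ the ratio of the first limit to the bound (5) is $4\Lambda/\lambda$. This is at most 8 because $k/2\le\lambda_j\le k$.

*Part (i).* By Lemma 6, late plain steps satisfy $|W_{s+1}|\le\rho|W_s|+o(\tau^{-3/2})$ with a constant $\rho<1$. Lemma 5(a) gives $\tau_r=O(r^2)$. After $C\log r$ consecutive plain steps we would thus have $|W|\le\tau^{-3/2}$, and by (13) the next trial would be accepted. So accepted trials are $O(\log r)$ steps apart.

Along the accepted trials $h\to\infty$, while (11) and (13) give $h|W|^2\le C\sigma^2$. Hence $W=o(\sigma)$. By Lemma 6(a), $W=o(1/\tau)$ and $\tau\varepsilon\to\Lambda$ along these trials. Each of them therefore increases $\sqrt\tau$ by at least a positive constant. Thus $\sqrt{\tau_r}\ge cr/\log r$, and (i) follows from Lemma 5(a). ■

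**Remark 3** (*Sharpness of the Constant in (5)*). For every $m\ge2$ there is a monotonic run attaining equality in (5). Let $\mathcal X$ be a simplex with $m$ vertices, let $f$ be $\sqrt m$ times the vector of barycentric coordinates, and let $\xi^{(0)}$ be uniform. Then $\xi^*$ is uniform on the vertices, and (A) and (B) hold with $\lambda=\Lambda=m-1$.

Try $b(\varepsilon_r)$ at every step, and make a plain step only after a rejection. As before, Lemmas 5 and 6 apply. All designs are invariant under permutations of the vertices, and $\mathbf 1^{\mathrm T}W\mathbf 1=0$. So $W$ is a multiple of $I-\mathbf 1\mathbf 1^{\mathrm T}/m$.

Now $\sigma^2=\operatorname{tr}(M^{-1}W)$ gives $|W|\le C\sigma^2=o(1/\tau)$. By (13), all late trials are accepted. Therefore $\tau_r\sim r^2/(4m(m-1)\lambda)$ and $r^2G_r\to4m(m-1)\lambda^2$.

## 4. The best shifts without deletion

For the original recursion (2), Theorem 1 gives the lower bound $\lambda(m-\delta)$. This bound can be reached by using the largest possible shift $\beta^{(r)}$ in almost all steps. In this section a trial is accepted only if it satisfies $\beta\le\beta^{(r)}$ as well as (11), so no point is deleted.

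**Algorithm III.** Repeat the following cycle: make a plain step, try in turn those shifts $m-\kappa_i$, $i\ge2$, that are smaller than $\delta$, then try $\beta^{(r)}$ repeatedly until a trial is rejected.

For $q=m$ the middle part is empty, and the algorithm uses no information about $\xi^*$.

**Theorem 3.** *Under (A) and (B), every convergent run without deletion satisfies $\liminf rG_r\ge\lambda(m-\delta)$. Algorithm III has nondecreasing determinants and satisfies $rG_r\to\lambda(m-\delta)$.*

**Proof of Theorem 3.** The lower bound was noted in Remark 1. Monotonicity, convergence and (12) follow as in Theorem 2. Now $1/m\le h_r\le1/(m-\delta)+o(1)$, so the remainder in (14) is $o(1/\tau)$.

If $0<\kappa_i\le m-\delta$, then $|1-h_r\kappa_i|\le\rho<1$ for large $r$. The corresponding component of $W$ is therefore $o(1/\tau)$ along the whole run. The same holds for $PW$ by Lemma 6(a).

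The steps belonging to the eigenvalues $\kappa_i>m-\delta$ are made in every late cycle, by the argument in Theorem 2(ii). After these steps, $W=o(1/\tau)$.

When $W=o(1/\tau)$, formula (13) shows that the shift $\beta^{(r)}$ is accepted, and (14) shows that the next $W$ is again $o(1/\tau)$. This can be repeated any fixed number of times. Hence either some cycle never ends, or the lengths of the cycles tend to infinity. In both cases $\tau_r\sim r/(m-\delta)$, and Lemma 5(a) completes the proof. ■

## 5. Comparisons for polynomial regression

Let $f(x)=(1,x,\dots,x^{m-1})^{\mathrm T}$ on $[-1,1]$, and let $\xi^{(0)}$ be uniform. Write $\mathcal L_{m-1}$ for the Legendre polynomial of degree $m-1$. The *D*-optimal design has equal weights at the zeros of $(1-x^2)\mathcal L'_{m-1}(x)$, and

$$V(x)=\frac{(1-x^2)\,\mathcal L'_{m-1}(x)^2}{m-1}$$

[see Guest (1958)]. Thus (A) and (B) hold with $q=m$, $\Lambda=1$ and $\lambda=(m+2)/(2m)$. Table 1 lists the constants obtained from Theorems 1–3.

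**Table 1.** Asymptotic constants for polynomial regression. The sign ≥ marks a lower bound for the limit inferior in convergent runs. The other entries are limits.

| Updating rule | Quantity | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $\beta_r=0$, with or without deletion | $rG_r$ | ≥ 2 | ≥ 5/2 | ≥ 3 |
| $\gamma=1/2$, no deletion | $rG_r$ | ≥ 3/2 | ≥ 55/32 | ≥ 61/30 |
| $\gamma=1/2$, with deletion | $rG_r$ | ≥ 1 | ≥ 5/4 | ≥ 3/2 |
| Algorithm III (best without deletion) | $rG_r$ | 1 | 15/16 | 16/15 |
| Algorithm I | $r^2G_r$ | 32 | 80 | 144 |
| Any shifts and deletions | $r^2G_r$ | ≥ 8 | ≥ 50/3 | ≥ 27 |

For quadratic regression, Algorithm III improves on the plain algorithm by a factor of at least $8/3$. A monotonic choice of shifts can thus exceed the factor 2 that limits the rules with $\beta_r\le\beta^{(r)}/2$.

Finally, suppose that the iterations are stopped when $\max_xd_r(x)\le(1+\alpha)m$, and let $\alpha\to0$. Since $\varepsilon_r\ge G_r$, a convergent run with $\gamma=1/2$ needs at least $(1-o(1))(m+2)/(4m\alpha)$ steps, with or without deletion. By Theorem 2, Algorithm I stops after

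$$(1+o(1))\,4\sqrt{(m-1)/\alpha}$$

steps.
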